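\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}

\title{Searcher Competition with Arbitrary Conflicts:\\ A Limit Theorem for the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much maximal extractable value (MEV) searchers can keep in the core of the block building game when block values need not be submodular. Feasible blocks form an arbitrary downward-closed family, and a bundle may need the consent of a bounded number of searchers. Bundle values are non-negative linear combinations of independent factors with a fixed distribution $F$ of finite mean, so they may be correlated.

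Suppose that in a single-item second-price auction with values drawn from $F$, the bidders' share of the expected value converges to $\gamma$ as the number of bidders grows. We show that this auction is asymptotically the worst case for the validator: among all markets in which no searcher wins with probability above $q$, the largest share of the expected value that searchers can obtain in the core converges to $\gamma$ as $q\to0$. In this limit the validator is guaranteed the whole value for bounded, exponential or lognormal factors, and the share $1-1/\alpha$ for Pareto factors with exponent $\alpha>1$. For fair binary factors and bundles with one owner, the searchers' worst-case share has exact order $\log\log(1/q)/\log(1/q)$. We also determine when the core with multiple concurrent proposers is empty, for passive proposers none of whom is indispensable.
\end{abstract}

\section{Introduction}

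The validator of a block chooses which transactions are executed, and searchers find the bundles of transactions that make this choice valuable~\cite{daian}. How the resulting value is divided depends on how hard the searchers compete. Mamageishvili, Schlegel, Sudakov and Sui~\cite{MSSS} proposed to study this division through the core, which does not depend on the auction format. They describe the core when block values are submodular. They then show that competition gives the validator the whole value in a model with additive, independent and binary opportunities. They leave correlated opportunities for further research.

Conflicts between bundles easily destroy submodularity. If one bundle trades on two pools, and two other bundles trade on one of these pools each, then the two small bundles are complements: it may take both to displace the large one. In a large block, such groups can have any size and can overlap in any way. One might expect that a suitable pattern of conflicts protects searchers from competition, since replacing one winner can force the validator to rebuild the whole block.

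In this paper, we show that no pattern of conflicts does so in the competitive limit. We allow any family of feasible blocks that is closed under removing bundles. A bundle may have up to $d$ owners, for example an order flow provider and the searcher who backruns the order. Bundle values are non-negative linear combinations of independent factors drawn from a distribution $F$ with finite mean. We measure competition by one number $q$, the largest probability with which any searcher has a bundle of positive value in the winning block.

Our main result compares such a market with the simplest one, in which $n$ searchers with independent values from $F$ compete for a single opportunity. There the best core outcome for the searchers is that of the second-price auction. Suppose that their share of the expected value in this auction converges to $\gamma$ as $n\to\infty$. Then, for fixed $F$ and $d$,
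\[
\lim_{q\to0}\ \sup_{\text{markets}}\ \frac{\E[\text{largest total payoff of the searchers in the core}]}{\E[\text{value of the winning block}]}=\gamma
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:limit}). The supremum ranges over all numbers of searchers, block sizes, conflict structures and factor loadings for which no winning probability exceeds $q$. In particular, competition removes the searchers' rents in all of these markets if and only if it does so in the second-price auction. With Pareto tails of exponent $\alpha>1$, searchers can keep the share $1/\alpha$, and in the limit no conflict structure gives them more.

The result cannot be obtained by adding up marginal contributions. For every $q$ there are markets in which these add up to almost the whole block value. Our proof instead lets the validator build the optimal blocks of $r$ counterfactual scenarios. The scenarios are close enough to the truth that these blocks remain valuable. They are far enough from each other that a searcher who wins rarely is very unlikely to win in all of them. The validator can then threaten to exclude each searcher in a scenario where that searcher matters little.

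Next, we ask how fast the limit is approached. For fair binary factors and bundles with one owner, the searchers' share is exponentially small in $1/q$ when there is a single opportunity. With arbitrary conflicts and shared factors, we show that the worst case has exact order $\log\log(1/q)/\log(1/q)$ (Theorem~\ref{thm:rate}). Conflicts therefore leave the limit unchanged but can slow convergence considerably. Finally, we apply the main result to multiple concurrent proposers, where we also correct a statement in~\cite{MSSS}.

Two restrictions should be kept in mind. First, the limit concerns searchers who win rarely, whereas some MEV strategies are dominated by a few firms~\cite{heimbach}. Theorem~\ref{thm:main} applies to these markets too, but it allows frequent winners to keep up to the full value of their bundles. Second, $F$ is fixed as $q\to0$. We do not recover the thresholds in~\cite{MSSS} for discovery probabilities that shrink with the number of searchers.

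\subsection{Glossary of Terms}

The following terms are used throughout. Formal definitions follow in Section~\ref{sec:model}.
\begin{enumerate}
\item {\bf Owner:} A searcher whose consent is needed to include a bundle. Order flow providers count as searchers.
\item {\bf Factor:} An independent source of value, such as the size of an opportunity or one searcher's saving on execution costs. Bundles that share a factor have correlated values.
\item {\bf Stake:} The total value of the bundles in the winning block that a searcher owns or co-owns.
\item {\bf Rent:} The largest total payoff of the searchers in any core allocation.
\end{enumerate}

\subsection{Related Literature}

The game and the question come from~\cite{MSSS}. Sarenche and Liu~\cite{SL} study the fairness and concentration of rewards among heterogeneous searchers who compete for the same opportunity. Adadurov et al.~\cite{adadurov} compare auction formats for an MEV opportunity when values have a common factor. We instead study whole blocks with arbitrary conflicts, without fixing an auction format.

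The relation between the core, Vickrey--Clarke--Groves (VCG) payments and submodularity is developed in~\cite{AM,DM}. Goel, Khani and Paes Leme~\cite{GKP} use the minimum core revenue as a benchmark for truthful auctions and show that it cannot always be matched. We compare the minimum core revenue with the total value.

Limit theorems for the core go back to Edgeworth and to Debreu and Scarf~\cite{DS}, who replicate a fixed convex economy. For large games, Wooders~\cite{wooders} assumes that small groups realize almost all gains from cooperation. The size of the core in random assignment markets is bounded in~\cite{HR,KSS}. Our markets need not be replicas or assignment markets, and small groups need not be effective in them. Gabaix et al.~\cite{gabaix} show that the tail index of extreme value theory governs how markups respond to competition when many firms compete for a buyer. The value of $\gamma$ in our benchmark is a standard calculation of this kind.

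The idea of finding very different near-optimal solutions by perturbing a random instance and optimizing again is due to Chatterjee~\cite{chatterjee}; see also Ding, Eldan and Zhai~\cite{DEZ}. These results concern Gaussian fields whose maximum is unusually concentrated. The use of hypercontractivity for events of small probability follows Kahn, Kalai and Linial~\cite{KKL}, and splitting randomness into independent rounds is a standard device for random graphs. With heavy tails, the cost of perturbing the instance does not vanish and has to be determined exactly. To do so, we combine these ideas with the Loomis--Whitney inequality~\cite{LW,finner}.

\section{Examples and Model}\label{sec:model}

We begin with the benchmark market and with a market in which marginal contributions are misleading. In both examples each searcher $i$ owns one bundle, the values $X_i$ are independent draws from $F$, and ties are broken uniformly at random.

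\subsection{Examples}

In the first example, $n\geq2$ searchers compete for one opportunity, so a block contains at most one bundle. Each searcher wins with probability at most $1/n$. Let $X_{(1)}\geq X_{(2)}$ be the two highest values. In the core, the losers receive nothing and the winner receives any amount up to $X_{(1)}-X_{(2)}$. The searchers' largest share is therefore
\[
s_n:=\frac{\E[X_{(1)}-X_{(2)}]}{\E[X_{(1)}]},
\]
their share in the second-price auction.

In the second example, there are $n\geq2$ teams of $K$ searchers each. Two bundles conflict exactly when their owners are in different teams. Again each searcher wins with probability at most $1/n$. Let $G$ be the gap between the two highest team totals. A member $i$ of the winning team has marginal contribution $\min(X_i,G)$. For exponential values and large $K$, the gap is of order $\sqrt K$, so the marginal contributions add up to almost the whole block value, which is about $K$. Yet in the core the winners together receive at most $G$, because the validator can turn to the second-best team.

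In the second example the validator's alternative is easy to see. Our task is to find such alternatives when nothing is known about the conflicts.

\subsection{Model}

There are a validator $V$, a finite set $\cS$ of searchers and a finite set of bundles. Bundle $e$ has a value $v_e\geq0$ and a set of owners $S(e)\subseteq\cS$. A searcher may own many bundles. Bundles without an owner belong to the validator. The feasible blocks form a non-empty family $\mathcal B$ of sets of bundles that is closed under taking subsets. Together with the validator, a set $A$ of searchers generates
\[
\bar v(A):=\max\Big\{\sum_{e\in B}v_e:\ B\in\mathcal B,\ S(e)\subseteq A\text{ for all }e\in B\Big\}.
\]
Coalitions without the validator generate nothing. We write $W:=\bar v(\cS)$ and $x(A):=\sum_{i\in A}x_i$.

\begin{definition}
A non-negative payoff vector $x$ is in the core if $x_V+x(\cS)=W$ and $x_V+x(A)\geq\bar v(A)$ for all $A\subseteq\cS$. The rent $R$ is the maximum of $x(\cS)$ over the core.
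\end{definition}

The core contains the allocation with $x_V=W$, and the validator's smallest core payoff is $W-R$. Given that all value is distributed, the core constraints can be written as
\begin{equation}\label{eq:core}
x(T)\leq W-\bar v(\cS\setminus T)\qquad\text{for all }T\subseteq\cS.
\end{equation}
Adding them over a partition gives the following bound.

\begin{observation}\label{obs:partition}
If $T_1,\dots,T_r$ partition $\cS$, with empty parts allowed, then $R\leq\sum_{k=1}^r\big(W-\bar v(\cS\setminus T_k)\big)$.
\end{observation}

Values are random. Let $F$ be a distribution on $[0,\infty)$ with mean $0<\mu<\infty$. It may have atoms. The factors $\bX=(X_1,\dots,X_m)$ are independent draws from $F$, and
\[
v_e=\sum_{j=1}^m a_{ej}X_j
\]
for arbitrary constants $a_{ej}\geq0$. Independent values are the special case in which each bundle has its own factor. With $a_j(B):=\sum_{e\in B}a_{ej}$, block $B$ has value $\sum_ja_j(B)X_j$. The core is taken after the factors are realized.

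The winning block $B^*$ is a feasible block of maximum value, selected by any measurable and possibly randomized tie-breaking rule. The stake and the winning probability of searcher $i$ are
\[
y_i:=\sum_{e\in B^*:\ i\in S(e)}v_e,\qquad q_i:=\Prob[y_i>0].
\]
A \emph{market} consists of the searchers, bundles, owners, feasible blocks, constants $a_{ej}$ and tie-breaking rule. We only consider markets with $\E W>0$.

\begin{definition}
A market is $q$-competitive if $q_i\leq q$ for every searcher $i$. We denote by $\rho_{F,d}(q)$ the supremum of $\E R/\E W$ over all $q$-competitive markets in which each bundle has at most $d$ owners.
\end{definition}

We make one further assumption on $F$, which refers only to the first example.

\medskip
\noindent{\bf Benchmark Share}: The limit $\gamma:=\lim_{n\to\infty}s_n$ exists.
\medskip

Let $Q(u):=\inf\{x\geq0:\Prob[X_1>x]\leq u\}$ for $0<u<1$. This function is non-increasing, and $Q(U)$ has distribution $F$ when $U$ is uniform on $(0,1)$. The next lemma is a standard consequence of the theory of regular variation. It identifies $\gamma$ with the tail index of $F$.

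\begin{lemma}\label{lem:tail}
Let $0\leq\gamma<1$. Then $s_n\to\gamma$ if and only if
\begin{equation}\label{eq:rv}
\lim_{u\to0}Q(\lambda u)/Q(u)=\lambda^{-\gamma}\qquad\text{for every }\lambda>0.
\end{equation}
\end{lemma}

\begin{proof}
We use Karamata's Tauberian theorem together with the monotone density theorem~\cite[Section~1.7]{BGT}. Let $\varphi\geq0$ have a finite Laplace transform $\hat\varphi$ on $(0,\infty)$, and let $\nu>0$. If $\varphi$ is regularly varying at $0$ with index $\nu-1$, then $\hat\varphi(z)\sim\Gamma(\nu)\varphi(1/z)/z$ as $z\to\infty$. Conversely, if $\varphi$ is monotone and $\hat\varphi$ is regularly varying at infinity with index $-\nu$, then $\varphi$ is regularly varying at $0$ with index $\nu-1$.

Put $\varphi(t):=Q(1-e^{-t})$ and $M(z):=z\hat\varphi(z)=\int_0^\infty\varphi(t/z)e^{-t}\,dt$. Then $M$ is non-decreasing, and $M(n)$ is the expected maximum of $n$ draws. Deleting a uniformly random draw shows that $\E[X_{(1)}-X_{(2)}]=n(M(n)-M(n-1))$. Hence $M(n-1)/M(n)=1-s_n/n$.

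If $s_n\to\gamma$, multiplying these ratios gives $M(\lfloor\lambda n\rfloor)/M(n)\to\lambda^\gamma$. By monotonicity, $M$ is regularly varying with index $\gamma$. The converse statement with $\nu=1-\gamma$ now gives~\eqref{eq:rv}.

If~\eqref{eq:rv} holds, the direct statement gives $\E X_{(1)}\sim\Gamma(1-\gamma)Q(1/n)$ and
\[
\E X_{(2)}=n(n-1)\int_0^\infty\varphi(t)(1-e^{-t})e^{-(n-1)t}\,dt\sim\Gamma(2-\gamma)Q(1/n).
\]
Thus $\E X_{(2)}/\E X_{(1)}\to1-\gamma$.
\end{proof}

In particular, $\gamma=0$ for bounded, exponential and lognormal distributions, and $\gamma=1/\alpha$ for the Pareto distribution with exponent $\alpha>1$.

\section{Analysis}

We first bound the rent in terms of counterfactual scenarios, and then construct good scenarios. In the following definition, $X^0$ is the true value of a factor and $X^1,\dots,X^r$ are its values in the scenarios.

\begin{definition}
Let $(X^0,X^1,\dots,X^r)$ be a random vector whose coordinates all have distribution $F$. Take independent copies $(X^0_j,\dots,X^r_j)$ for $j=1,\dots,m$, and write $\bX^k:=(X^k_1,\dots,X^k_m)$. The vector is an $r$-coupling with exponent $c>0$ if, for every $m$ and every measurable $f:\mathbb R^m\to[0,1]$,
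\begin{equation}\label{eq:expansion}
\E\prod_{k=1}^rf(\bX^k)\leq\big(\E f(\bX^0)\big)^{1+c}.
\end{equation}
Its loss function, defined for $F$-almost every $x$, is $\ell(x):=\sum_{k=1}^r\E[(X^k-X^0)^+\mid X^k=x]$.
\end{definition}

Inequality~\eqref{eq:expansion} says that a rare event is much less likely to occur in all scenarios than in a given one. The loss function measures by how much the scenarios overstate the truth.

\begin{lemma}\label{lem:scenarios}
Given an $r$-coupling with exponent $c$ and loss function $\ell$, every market satisfies
\[
\E R\leq\sum_{j=1}^m\E\big[a_j(B^*)\ell(X_j)\big]+\sum_{i\in\cS}q_i^c\,\E y_i.
\]
\end{lemma}

\begin{proof}
Let $\bX^0$ be the true factors, so that $\bar v$, $W$ and $R$ refer to $\bX^0$. For $k=1,\dots,r$, let $B^k$, $W^k$ and $y_i^k$ be the winning block, its value and the stakes when the factors are $\bX^k$. Each scenario uses its own independent randomness to break ties.

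Partition the searchers by placing $i$ in the set $T_k$ for the first $k$ that minimizes $y_i^k$. Remove from $B^k$ all bundles that have an owner in $T_k$. The remaining block is available to $\cS\setminus T_k$. Its value under $\bX^k$ is at least $W^k-\sum_{i\in T_k}y_i^k$. Evaluating it under $\bX^0$ instead, we obtain
\[
\bar v(\cS\setminus T_k)\geq W^k-\sum_{i\in T_k}y_i^k-\sum_ja_j(B^k)(X_j^k-X_j^0)^+.
\]
By Observation~\ref{obs:partition},
\[
R\leq\sum_{k=1}^r(W-W^k)+\sum_{k=1}^r\sum_ja_j(B^k)(X_j^k-X_j^0)^++\sum_{i\in\cS}\min_{1\leq k\leq r}y_i^k.
\]

We take expectations of the three terms. The first has expectation zero. For the second, condition on $(\bX^k,B^k)$. Since different factors are independent, the conditional expectation of $(X_j^k-X_j^0)^+$ equals $\E[(X_j^k-X_j^0)^+\mid X_j^k]$. Moreover, $(\bX^k,B^k)$ has the distribution of $(\bX,B^*)$. The second term therefore has expectation $\sum_j\E[a_j(B^*)\ell(X_j)]$.

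For the third term, fix $\tau\geq0$ and apply~\eqref{eq:expansion} to $f(\mathbf x):=\Prob[y_i>\tau\mid\bX=\mathbf x]$. This gives
\[
\Prob\big[\min_ky_i^k>\tau\big]\leq\Prob[y_i>\tau]^{1+c}\leq q_i^c\,\Prob[y_i>\tau].
\]
Integrating over $\tau$ yields $\E\min_ky_i^k\leq q_i^c\,\E y_i$.
\end{proof}

To construct a coupling we need two known inequalities.

\medskip
\noindent{\bf Loomis--Whitney Inequality}~\cite{LW,finner}: Let $Z_1,\dots,Z_r$ be independent random elements, where $r\geq2$. For each $k$, let $G_k\geq0$ be a measurable function of $(Z_l)_{l\neq k}$. Then $\E\prod_kG_k\leq\prod_k(\E G_k^{r-1})^{1/(r-1)}$.

\medskip
\noindent{\bf Hypercontractivity}~\cite[Chapters~9 and~10]{odonnell}: Let $(\Omega,\pi)$ be a finite probability space and $0<t\leq1$. Draw $\omega$ from $\pi^{\otimes m}$, and obtain $\omega'$ by resampling each coordinate independently with probability $t$. There is $\kappa_0\in[1,2)$, depending only on $\pi$ and $t$, such that
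\begin{equation}\label{eq:hyper}
\E[h(\omega)h(\omega')]\leq\big(\E h(\omega)^\kappa\big)^{2/\kappa}
\end{equation}
for all $m$, all $h:\Omega^m\to[0,\infty)$ and all $\kappa\geq\kappa_0$. For the uniform distribution on two points, one can take $\kappa_0=2-t$.
\medskip

The coupling below treats ordinary and extreme factor values differently. An ordinary value is usually kept almost unchanged and is occasionally resampled. An extreme value is represented as the best result of $r$ independent rounds, and scenario $k$ ignores round $k$.

\begin{lemma}\label{lem:coupling}
Suppose that $s_n\to\gamma<1$. For every $r\geq2$ and $b>0$ there is an $r$-coupling with a positive exponent whose loss function satisfies
\[
\ell(x)\leq(\gamma+4/r)\,x+r\,x\,\mathbf 1\{x\leq b\}.
\]
\end{lemma}

\begin{proof}
Put $\eta:=1/r^2$ and $\lambda:=r/(r-1)\leq2$. By Lemma~\ref{lem:tail}, there is $p\in(0,1/2)$ such that
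\begin{equation}\label{eq:top}
Q(\lambda u)\geq(\lambda^{-\gamma}-\eta)Q(u)\qquad\text{for }0<u<p.
\end{equation}
The function $Q$ is monotone and bounded on $(p,1)$. Up to finitely many points, we can therefore split $(p,1)$ into finitely many open intervals, on each of which either $Q\leq b$ or $\inf Q\geq(1-\eta)\sup Q$. We call these intervals, together with $(0,p)$, the \emph{cells}. Let $\Omega$ be the set of cells, and let $\pi$ give each cell its length.

\emph{Construction.} Draw a cell $C^0$ from $\pi$ and toss an independent coin that shows tails with probability $\eta$. On heads, set $C^1=\dots=C^r=C^0$. On tails, draw $C^1,\dots,C^r$ independently from $\pi$. Independently of all this, let $Z_1,\dots,Z_r$ be independent exponential variables with mean one, and set
\[
Y^0:=1-\exp\big(-r\min_lZ_l\big),\qquad Y^k:=1-\exp\big(-(r-1)\min_{l\neq k}Z_l\big)\quad(1\leq k\leq r).
\]
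Each of these variables is uniform on $(0,1)$. For $k\geq1$ we have $1-Y^0\geq(1-Y^k)^\lambda\geq1-\lambda Y^k$, so
\begin{equation}\label{eq:positions}
Y^0\leq\lambda Y^k.
\end{equation}
For $0\leq k\leq r$, define
\[
U^k:=\inf C^k+\pi(C^k)\,Y^k,\qquad X^k:=Q(U^k).
\]
Given either outcome of the coin, $U^k$ is uniform on $(0,1)$. Hence each $X^k$ has distribution $F$ and is independent of the coin.

\emph{Loss.} Fix $k\geq1$ and suppose that the coin shows heads. If $C^k=(0,p)$, then $U^0\leq\lambda U^k$ by~\eqref{eq:positions}, and so $X^0\geq(\lambda^{-\gamma}-\eta)X^k$ by~\eqref{eq:top}. In any other cell, either $X^k\leq b$ or $X^0\geq(1-\eta)X^k$. Also $1-\lambda^{-\gamma}\leq\gamma\ln\lambda\leq\gamma/(r-1)$. Thus, for either outcome of the coin,
\[
(X^k-X^0)^+\leq\Big(\frac{\gamma}{r-1}+\eta+\mathbf 1\{\text{tails}\}+\mathbf 1\{X^k\leq b\}\Big)X^k.
\]
We condition on $X^k$ and add over $k$. The bound on $\ell$ follows, because
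\[
r\Big(\frac{\gamma}{r-1}+2\eta\Big)=\gamma+\frac{\gamma}{r-1}+\frac2r\leq\gamma+\frac4r.
\]

\emph{Exponent.} Take $m$ independent copies of the construction and a measurable $f:\mathbb R^m\to[0,1]$. Let $\bC^k\in\Omega^m$ be the vector of cells in scenario $k$, and let $\mathbf Z_l$ be the vector of the $m$ copies of $Z_l$. The function $g(\omega):=\E[f(\bX^k)\mid\bC^k=\omega]$ does not depend on $k$. It takes values in $[0,1]$ and has mean $\E f(\bX^0)$.

Condition on all cells. Then $\mathbf Z_1,\dots,\mathbf Z_r$ are still independent, and $\bX^k$ is a function of $(\mathbf Z_l)_{l\neq k}$. The Loomis--Whitney inequality and $f^{r-1}\leq f$ give
\[
\E\prod_{k=1}^rf(\bX^k)\leq\E\prod_{k=1}^rg(\bC^k)^{1/(r-1)}.
\]
Let $h:=g^{r/(2(r-1))}$ and $\bC^{r+1}:=\bC^1$. By the inequality of arithmetic and geometric means,
\[
\prod_{k=1}^rg(\bC^k)^{1/(r-1)}=\prod_{k=1}^r\big(h(\bC^k)h(\bC^{k+1})\big)^{1/r}\leq\frac1r\sum_{k=1}^rh(\bC^k)h(\bC^{k+1}).
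\]
Each pair $(\bC^k,\bC^{k+1})$ is distributed as $(\omega,\omega')$ in~\eqref{eq:hyper} with $t=\eta$. Choose $\kappa:=\max\{\kappa_0,2(r-1)/r\}<2$. Then $h^\kappa\leq g$, and~\eqref{eq:hyper} yields
\[
\E\prod_{k=1}^rf(\bX^k)\leq\big(\E f(\bX^0)\big)^{2/\kappa}.
\]
This is~\eqref{eq:expansion} with $c=2/\kappa-1>0$, which depends on neither $m$ nor $f$.
\end{proof}

We can now state the main result. It holds for every market, whatever the winning probabilities are.

\begin{theorem}\label{thm:main}
Let $F$ have a finite positive mean, and suppose that $s_n\to\gamma$. For every $\varepsilon>0$ there is $c>0$, depending only on $F$ and $\varepsilon$, such that every market with factor distribution $F$ satisfies
\[
\E R\leq(\gamma+\varepsilon)\,\E W+\sum_{i\in\cS}q_i^c\,\E y_i.
\]
\end{theorem}

\begin{proof}
If $\gamma=1$, the claim follows from $R\leq W$. Otherwise choose an integer $r\geq\max\{2,5/\varepsilon\}$ and set $b:=\mu/(r^2+1)$. Since $W=\sum_ja_j(B^*)X_j$, Lemmas~\ref{lem:scenarios} and~\ref{lem:coupling} give
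\begin{equation}\label{eq:almost}
\E R\leq(\gamma+4/r)\,\E W+r\sum_j\E\big[a_j(B^*)X_j\mathbf 1\{X_j\leq b\}\big]+\sum_iq_i^c\,\E y_i.
\end{equation}

It remains to show that small factor values contribute little. Fix $j$ and condition on all other factors. Suppose that $B$ is optimal when $X_j=x$ and that $B'$ is optimal when $X_j=x'>x$. Adding the two optimality inequalities gives $a_j(B')\geq a_j(B)$. Let $\bar a$ be the largest value of $a_j(B)$ among blocks that are optimal for some $x\in[0,b]$. For any tie-breaking rule, $a_j(B^*)\leq\bar a$ when $X_j\leq b$, and $a_j(B^*)\geq\bar a$ when $X_j>b$. Conditionally on the other factors, we therefore have
\[
\E\big[a_j(B^*)X_j\mathbf 1\{X_j\leq b\}\big]\leq\bar a\,b,\qquad\E\big[a_j(B^*)X_j\big]\geq\bar a\,(\mu-b)=r^2\,\bar a\,b.
\]
Removing the conditioning and adding over $j$ shows that the middle term of~\eqref{eq:almost} is at most $\E W/r$. Since $5/r\leq\varepsilon$, the theorem follows.
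\end{proof}

\begin{corollary}\label{cor:limit}
Under the assumptions of Theorem~\ref{thm:main}, for every fixed $d\geq1$,
\[
\lim_{q\to0}\rho_{F,d}(q)=\gamma.
\]
\end{corollary}

\begin{proof}
If each bundle has at most $d$ owners, then $\sum_iy_i\leq dW$. Theorem~\ref{thm:main} gives $\rho_{F,d}(q)\leq\gamma+\varepsilon+dq^c$. Let $q\to0$ and then $\varepsilon\to0$. In the other direction, the first example gives $\rho_{F,d}(q)\geq s_n$ for all $n\geq\max\{2,1/q\}$. Hence $\rho_{F,d}(q)\geq\gamma$.
\end{proof}

Since $R$ is the maximum over the core in each realization, the validator's expected payoff is at least $(1-\gamma-o(1))\E W$ under every rule that selects a core allocation. The inequality $\rho_{F,d}(1/n)\geq s_n$ does not use the convergence of $s_n$. So for every $F$ with a finite positive mean, $\rho_{F,d}(q)\to0$ if and only if $s_n\to0$.

\begin{remark}
The bundles, owners, conflicts and constants $a_{ej}$ may themselves depend on a random state that is independent of the factors, as long as $\E W$ is finite. The state can record which opportunities exist and who has found them, with any correlation. Since $c$ is the same for all markets, Theorem~\ref{thm:main} can be applied in each state and then averaged. The winning probabilities must then be taken conditionally on the state.
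\end{remark}

\subsection{Implementation}

Suppose that each bundle has exactly one owner. When searchers know each other's values, the truthful equilibria of the pay-as-bid menu auction have payoffs in the core~\cite{BW,DM}, so Corollary~\ref{cor:limit} applies to them. When $\bar v$ is submodular, the VCG outcome is the searcher-optimal core allocation~\cite{AM,MSSS}, so the guarantee is attained in dominant strategies. With both private information and general conflicts, it can be out of reach. The next observation is in the spirit of the lower bounds in~\cite{GKP}.

\begin{observation}
Take the second example with exponential values of mean one. Fix any $n\geq2$ and let $K\to\infty$. The validator's share of $\E W$ is $1-o(1)$ throughout the core and $o(1)$ under VCG. It is at most $1/e+o(1)$ under every Bayesian incentive compatible and interim individually rational mechanism.
\end{observation}

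\begin{proof}
By the law of large numbers, $\E W=K+o(K)$ and $\E R\leq\E G=o(K)$.

The VCG revenue is the sum of $(X_i-G)^+$ over the winning team. By the central limit theorem, $\Prob[G<\tau]\to0$ for each fixed $\tau>0$. Splitting on this event bounds the expected revenue by $nKe^{-\tau}+o(K)$. As $\tau$ is arbitrary, the expected revenue is $o(K)$.

Finally, the virtual value of searcher $i$ is $X_i-1$, and expected revenue is at most expected virtual surplus~\cite{myerson}. This is at most the expected maximum over teams of $\sum_i(X_i-1)^+$, which is $K/e+o(K)$.
\end{proof}

\section{Binary Factors and the Rate of Convergence}

In this section, each factor is $0$ or $1$ with equal probability. In the first example the searchers' share is then $s_n=n/(2^n-1)$. General markets converge far more slowly.

\begin{theorem}\label{thm:rate}
Let $F$ be uniform on $\{0,1\}$ and let $L:=\ln(1/q)$. For all sufficiently small $q$,
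\[
\frac{\ln L}{160\,L}\leq\rho_{F,1}(q)\leq\frac{1+\ln L}{L}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $X^1:=X^0$, and obtain $X^2$ by resampling $X^0$ with probability $t:=2(\ln L)/L$. The loss function is $\ell(x)=tx/2$. By~\eqref{eq:hyper} with $\kappa=2-t$, and since $2/(2-t)\geq1+t/2$, this is a $2$-coupling with exponent $t/2$. Lemma~\ref{lem:scenarios} gives
\[
\rho_{F,1}(q)\leq t/2+q^{t/2}=(1+\ln L)/L.
\]

\emph{A market for the lower bound.} Put
\[
\beta:=\sqrt{2L},\qquad\Delta:=\frac{\ln\beta}{\beta},\qquad\delta:=\frac{\ln\beta}{10\beta^2}.
\]
We take $q$ small, so that $\beta$ is large, and then take an integer $D$ sufficiently large in terms of $q$. The factors are $X_0,X_1,\dots,X_D$, and every searcher owns one bundle. For each $w\in\{-1,1\}^D$ there is a \emph{main searcher}, whose bundle has value
\[
\frac1D\Big(\sum_{j:\,w_j=1}X_j+\sum_{j:\,w_j=-1}\frac{X_0}{2}\Big).
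\]
We say that $z\in\{-1,1\}^D$ \emph{fits} $w$ if $\langle z,w\rangle\geq\beta\sqrt D$. The number $N>0$ of vectors that fit $w$ does not depend on $w$. For each $z$ there is a \emph{side searcher}, whose bundle has value $X_0/N$. Let $B_w$ consist of the main bundle $w$ and all side bundles that fit $w$. The feasible blocks are the subsets of the blocks $B_w$.

The side bundles contribute $X_0$ to every $B_w$. Hence $B_{w^*}$ is optimal, where $w_j^*:=2X_j-1$, and we break ties in its favor. The vector $w^*$ is uniform. So a main searcher wins with probability at most $2^{-D}\leq q$. By Hoeffding's inequality, a side searcher wins with probability at most $e^{-\beta^2/2}=q$. The market is therefore $q$-competitive. Also, $W\leq2$.

\emph{An allocation.} Fix a realization with $X_0=1$. If $w$ differs from $w^*$ in a fraction $\theta$ of the coordinates, then $B_w$ has value $W-\theta/2$. Call a side searcher $z$ \emph{secure} if $\langle z,w^*\rangle\geq(\beta+\Delta)\sqrt D$, and let $N'$ be the number of secure searchers. Write $\bar\Phi$ for the standard normal tail. By the central limit theorem, as $D\to\infty$,
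\[
\frac{N'}{N}\to\frac{\bar\Phi(\beta+\Delta)}{\bar\Phi(\beta)}.
\]
For large $\beta$ this limit is $(1+o(1))e^{-\beta\Delta}=(1+o(1))/\beta$, which exceeds $\delta$. We may thus assume that $N'/N\geq\delta$. Give each secure searcher $\delta/N'\leq1/N$, give the other searchers nothing, and give the rest to the validator.

We claim that if $w$ differs from $w^*$ in a fraction $\theta$ of the coordinates, then
\begin{equation}\label{eq:secure}
x\big(\{z:\ z\text{ is secure and does not fit }w\}\big)\leq\theta/2.
\end{equation}
This is clear for $\theta\geq2\delta$, so let $\theta<2\delta$. For large $\beta$ we then have $2\theta(\beta+\Delta)\leq\Delta/2$. Choose a secure $z$ uniformly at random and condition on $H:=\langle z,w^*\rangle$. We have
\[
\langle z,w\rangle=H-2\sum_{j:\,w_j\neq w_j^*}z_jw_j^*.
\]
The summands are a sample of size $\theta D$, drawn without replacement from $D$ signs with total $H$. So $\langle z,w\rangle$ has conditional mean $(1-2\theta)H\geq(\beta+\Delta/2)\sqrt D$ and conditional variance at most $4\theta D$. By Chebyshev's inequality, $z$ fails to fit $w$ with probability at most $16\theta/\Delta^2$. The left side of~\eqref{eq:secure} is therefore at most
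\[
\frac{16\,\theta\,\delta}{\Delta^2}=\frac{16\,\theta}{10\ln\beta}\leq\frac\theta2
\]
for large $\beta$, which proves the claim.

\emph{The allocation is in the core.} Let $T\subseteq\cS$. The best block available to $\cS\setminus T$ is contained in some $B_w$. Let $\theta$ be as above, and let $k$ be the number of secure members of $T$ that fit $w$. Their bundles are missing from this block, so
\[
W-\bar v(\cS\setminus T)\geq\theta/2+k/N\geq x(T),
\]
where the last step uses~\eqref{eq:secure}. This verifies~\eqref{eq:core}.

Thus $R\geq\delta$ whenever $X_0=1$, and
\[
\frac{\E R}{\E W}\geq\frac\delta4=\frac{\ln(2L)}{160\,L}.\qedhere
\]
\end{proof}

\begin{remark}
Convergence can be logarithmically slow even without shared factors. Take the second example with fair binary values and $n=2^K$ teams. With probability at least $1/e$, exactly one team has value $K$, and then $R\geq1$. Since $W\leq K$, the searchers' share is at least $1/(e\log_2n)$, while $q=1/n$.
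\end{remark}

\begin{remark}
Corollary~\ref{cor:limit} needs some bound on the number of owners. In the market of Theorem~\ref{thm:rate}, delete the side bundles and make each side searcher a co-owner of every main bundle that it fits. The market remains $q$-competitive, and $W\leq1$. When $X_0=1$, the side searcher $z=w^*$ has marginal contribution at least $(1-\beta/\sqrt D)/4$, which is at least $1/5$ for large $D$. Paying one searcher its marginal contribution and the others nothing always satisfies~\eqref{eq:core}. The searchers' share is therefore at least $1/10$, however small $q$ is.
\end{remark}

\section{Multiple Concurrent Proposers}

Following~\cite{MSSS}, we now replace the validator by at least two proposers, none of whom is indispensable. A coalition whose set of searchers is $A$ generates a value between $0$ and $\bar v(A)$. It generates exactly $\bar v(A)$ if it contains all proposers except at most one. The proposers are passive, that is, every bundle has an owner. We continue to write $R$ for the rent in the game with a single validator.

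\begin{proposition}\label{prop:mcp}
The core with multiple concurrent proposers is non-empty if and only if $R=W$.
\end{proposition}

\begin{proof}
Removing one proposer leaves a coalition of value $W$, so every proposer receives zero in a core allocation $x$. It follows that $x(\cS)=W$ and $x(A)\geq\bar v(A)$ for all $A\subseteq\cS$. With $x_V=0$, this is a core allocation of the game with a single validator, so $R=W$.

Conversely, if $R=W$, there are non-negative searcher payoffs with $x(\cS)=W$ and $x(A)\geq\bar v(A)$ for all $A$. Together with zero payoffs for the proposers, they satisfy every core constraint.
\end{proof}

Proposition~6 of~\cite{MSSS} states that this core is empty whenever there is more than one searcher. That statement needs a further hypothesis: if each bundle has one owner and there are no conflicts, then $R=W$ and the core is non-empty. Competition supplies such a hypothesis, in an approximate sense.

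\begin{corollary}
Fix $F$ and $d$ as in Corollary~\ref{cor:limit}. Uniformly over $q$-competitive markets in which each bundle has between $1$ and $d$ owners, as $q\to0$,
\[
\E\big[W\,\mathbf 1\{\text{the core with multiple concurrent proposers is non-empty}\}\big]\leq(\gamma+o(1))\,\E W.
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:mcp}, the left side is at most $\E R$. Apply Corollary~\ref{cor:limit}.
\end{proof}

For $\gamma=0$, almost all value is therefore created in realizations that have no core allocation.

\section{Conclusion}

We have determined the validator's worst-case share in the core as searchers' winning probabilities tend to zero. The result allows arbitrary downward-closed feasibility constraints, a bounded number of owners per bundle, and values that are non-negative linear combinations of independent factors with a fixed distribution. Whenever the bidders' share in the second-price auction has a limit $\gamma$, the answer is $1-\gamma$. In this setting, the prediction that competition transfers MEV to the validator does not rely on submodularity or on independent opportunities. Rents that survive must come from heavy tails or from searchers who win often.

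Two questions remain open. For fair binary values without shared factors, our bounds on the worst-case rate differ by a factor of order $\log\log(1/q)$. It would also be useful to know which conflict structures, beyond the submodular ones, allow an incentive compatible mechanism to reach the share $1-\gamma$.

\begin{thebibliography}{99}

\bibitem{adadurov} A.~Adadurov, S.~Barseghyan, A.~Chtepine, A.~Eloranta, A.~Sebyakin and A.~Valitov. Open vs.\ sealed: Auction format choice for maximal extractable value. arXiv:2603.16333, 2026.

\bibitem{AM} L.~M. Ausubel and P.~Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1), 2002.

\bibitem{BW} B.~D. Bernheim and M.~D. Whinston. Menu auctions, resource allocation, and economic influence. \emph{Quarterly Journal of Economics}, 101(1):1--31, 1986.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

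\bibitem{chatterjee} S.~Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.

\bibitem{daian} P.~Daian, S.~Goldfeder, T.~Kell, Y.~Li, X.~Zhao, I.~Bentov, L.~Breidenbach and A.~Juels. Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. In \emph{IEEE Symposium on Security and Privacy}, 2020.

\bibitem{DM} R.~Day and P.~Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory}, 36:393--407, 2008.

\bibitem{DS} G.~Debreu and H.~Scarf. A limit theorem on the core of an economy. \emph{International Economic Review}, 4(3):235--246, 1963.

\bibitem{DEZ} J.~Ding, R.~Eldan and A.~Zhai. On multiple peaks and moderate deviations for supremum of Gaussian field. arXiv:1311.5592, 2013.

\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20(4):1893--1901, 1992.

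\bibitem{gabaix} X.~Gabaix, D.~Laibson, D.~Li, H.~Li, S.~Resnick and C.~G. de Vries. The impact of competition on prices with numerous firms. \emph{Journal of Economic Theory}, 165:1--24, 2016.

\bibitem{GKP} G.~Goel, M.~R. Khani and R.~Paes Leme. Core-competitive auctions. arXiv:1505.07911, 2015.

\bibitem{HR} A.~Hassidim and A.~Romm. An approximate ``law of one price'' in random assignment games. arXiv:1404.6103, 2014.

\bibitem{heimbach} L.~Heimbach, V.~Pahari and E.~Schertenleib. Non-atomic arbitrage in decentralized finance. In \emph{IEEE Symposium on Security and Privacy}, 2024.

\bibitem{KKL} J.~Kahn, G.~Kalai and N.~Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.

\bibitem{KSS} Y.~Kanoria, D.~Saban and J.~Sethuraman. The size of the core in assignment markets. arXiv:1407.2576, 2014.

\bibitem{LW} L.~H. Loomis and H.~Whitney. An inequality related to the isoperimetric inequality. \emph{Bulletin of the American Mathematical Society}, 55:961--962, 1949.

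\bibitem{MSSS} A.~Mamageishvili, C.~Schlegel, B.~Sudakov and D.~Sui. Searcher competition in block building. arXiv:2407.07474, 2024. Version of September 2025.

\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SL} R.~Sarenche and Y.~Liu. Towards decentralized searcher competition in MEV markets. arXiv:2608.05011, 2026.

\bibitem{wooders} M.~H. Wooders. Equivalence of games and markets. \emph{Econometrica}, 62(5):1141--1160, 1994.

\end{thebibliography}
\end{document}
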